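# An output-polynomial algorithm for evacuation on uniform path length networks and for a class of separated continuous linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study evacuation plans that maximize the time evacuees spend in prioritized shelters of limited capacity. The network has uniform path lengths (UPL), and the time horizon is given in binary. For weighted priorities and any number of commodities, we compute an exactly optimal fractional flow in time polynomial in the input length and in the least number of phases of an optimal flow. The same guarantee holds for separated continuous linear programs with constant matrices, piecewise linear costs and cumulative supplies, and piecewise constant bounded control sets, the standard model of fluid network control. For one commodity without arc costs, we prove that polynomially many phases suffice in two cases: any lexicographic priority order in discrete time, and weighted priorities with a fixed number of distinct weights. Both cases are therefore solvable in polynomial time on every UPL network. The lexicographic solution is integral, and it is a lexicographic earliest arrival flow whenever one exists.

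**Keywords:** Uniform path length network, Evacuation planning problem, Lexicographic flows, Separated continuous linear program, Fluid network

**AMS Subject Classification:** 90B06, 90B10, 90C05

## 1. Introduction

An evacuation plan with intermediate shelters decides who reaches a shelter, when they arrive, and whether they later move to a better one. A natural measure of such a plan is the total time spent in each shelter. This can be optimized in the time-expanded network, but the size of that network is exponential in the input length. A usable plan should instead consist of few *phases*, during each of which one static flow is repeated. We ask how many phases are needed and whether they can be found efficiently.

Repeated static flows go back to Ford and Fulkerson [7]. Flows into prioritized terminals of limited capacity were studied in [3], and UPL networks in [9, 10]. Bhandari and Khadka [2] treat the lexicographic maximum and quickest flow problems on UPL networks. They treat the lexicographic earliest arrival flow (LexEAF) problem only on series-parallel UPL networks whose vertex capacities are zero or unlimited. They name more general networks and multi-commodity flows with vertex capacities as directions for research. Some restriction on transit times is unavoidable: in general networks with one sink, earliest arrival flows can need exponentially many phases [21], and their average arrival time is NP-hard to compute [4].

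On a UPL network, optimizing shelter time is a separated continuous linear program (SCLP) [1] or its discrete analogue. Hajek and Ogier [8] give a polynomial algorithm for one destination and equal holding costs, and Fleischer [5] allows piecewise constant capacities. For general SCLP there are convergent discretization schemes [12, 14, 15, 17] and a finite simplex method [19, 20]. To our knowledge, none of these has a running time known to be polynomial, even in the size of the optimal solution. Fleischer and Sethuraman [6] obtain holding cost $(1+\epsilon)\mathrm{OPT}+\delta$ in time polynomial in the input length, $1/\epsilon$ and $\log(1/\delta)$. They point out that optimal solutions of polynomial size were not known to exist.

This paper proves two results.

* An SCLP with the data described in the abstract can be solved **exactly in time polynomial in the input length and in the least number $N$ of phases of an optimal solution**. This holds in discrete and in continuous time, and $N$ need not be known (Theorems 3.2 and 5.1). It covers weighted multi-commodity evacuation with vertex capacities on UPL networks. The dependence on $N$ is necessary for listing the phases, since with arc costs the problem contains parametric minimum cost flow, which can have exponentially many breakpoints [21].
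* For one commodity without arc costs on a UPL network with $n$ vertices, in discrete time, **$N=O(rn^5)$ under any lexicographic order with $r$ priority levels**. An integral optimum is thus computable in polynomial time, for arbitrary supplies and vertex capacities (Theorems 4.1 and 4.2). For a weighted objective with $L$ distinct weights, $N\le n^{O(L)}$, also in continuous time (Theorem 5.2).

Alternately adding and deleting breakpoints is an idea from [12, 14, 15], and [6] uses a geometric time grid. Our new ingredient is an inequality that bounds the squared distance between the breakpoints of a plan and those of an optimal plan by the optimality gap. It shows that a geometric grid around either set of breakpoints represents the other plan well. Its proof adapts Minkowski addition of plane convex sets, in the spirit of displacement convexity [13].

Section 2 formulates the problems. Section 3 presents the algorithm, Section 4 treats lexicographic priorities, and Section 5 treats continuous time. Section 6 concludes the paper.

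## 2. Model discussion

Let $G=(V,A)$ be a directed graph with $n$ vertices and $m$ arcs. We are given arc capacities $u(a)$, transit times $\tau(a)$, vertex capacities $k(v)$, supplies $b(v)\le k(v)$ and a horizon $T$. All are non-negative integers written in binary. An unlimited supply or capacity is replaced by a sufficiently large number.

The network is *UPL* if there are integers $o(v)\ge0$, the least of them $0$, such that
$$\tau(v,v')=o(v)-o(v')\qquad\text{for all }(v,v')\in A.$$
If all vertices are reachable from a source and all paths from it to $v$ have the same length, as in [2], take $o(v)$ to be a constant minus that length. Every network with zero transit times is also UPL.

A flow has values $0\le f(a,t)\le u(a)$ for $t=0,\dots,T-\tau(a)$ and is zero at other times. The *occupancy* of $v$ is
$$x_f(v,t)=b(v)+\sum_{a\in\delta^-(v)}\ \sum_{\xi\le t-\tau(a)}f(a,\xi)-\sum_{a\in\delta^+(v)}\ \sum_{\xi\le t}f(a,\xi).$$
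The flow is *feasible* if $0\le x_f(v,t)\le k(v)$ for all $v$ and $t$. The *shelter time* at $v$ is $Z_f(v)=\sum_{t=0}^Tx_f(v,t)$.

The *weighted shelter time (WST) problem* maximizes $\sum_v w(v)Z_f(v)$ for given rational weights. In its general form, linear arc costs may be subtracted and there may be several commodities. Each commodity has its own supplies, weights, costs and non-negative occupancies, and all share the capacities $u$ and $k$.

The *lexicographic shelter time (LexST) problem* has one commodity, disjoint vertex sets $S_1\succ\dots\succ S_r$, and positive integer weights on these sets. It lexicographically maximizes
$$\Big(\sum_{v\in S_1}w(v)Z_f(v),\ \dots,\ \sum_{v\in S_r}w(v)Z_f(v)\Big).$$
Let $L$ be the largest number of distinct weights within one set $S_j$. The strict order $v_1\succ\dots\succ v_r$ of [2] has singleton sets, so $L=1$. An order with ties also has $L=1$.

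A *LexEAF* is a feasible flow that lexicographically maximizes $(x_f(v_1,t),\dots,x_f(v_r,t))$ at every time $t$. It need not exist. Take a path $v_0\to v_2\to v_1$ with unit arc capacities and transit times, ample vertex capacities, all supply at $v_0$, and $T=2$. The first evacuee must stay at $v_2$ at time 1 to be counted then, but must leave at time 1 to reach $v_1$.

If a LexEAF $f^\circ$ does exist, every optimal LexST flow $f$ is one. Indeed, suppose that their occupancies agree at $v_1,\dots,v_{j-1}$. Then $x_f(v_j,t)\le x_{f^\circ}(v_j,t)$ for all $t$, and $Z_f(v_j)\ge Z_{f^\circ}(v_j)$ forces equality.

## 3. Solution to WST problem on UPL network

### 3.1. Reduction to a separated program

A *separated program* has integers $0=T_0<\dots<T_q=H$. For each *epoch* $[T_{e-1},T_e]$ it has a nonempty polytope $K_e\subset\mathbb R^D$ and a polyhedron $P_e\subseteq\mathbb R^{1+D}$, both given by rational inequalities, and rational vectors $\gamma_e,\beta_e$. Let $\sigma$ be the binary length of these data.

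A *plan* is a continuous piecewise linear map $z:[0,H]\to\mathbb R^D$ with $z(0)=0$ such that
$$z'(t)\in K_e,\qquad (t,z(t))\in P_e\qquad\text{on epoch }e.$$
The objective is to maximize
$$J(z)=\sum_e\int_{T_{e-1}}^{T_e}(\gamma_e-t\beta_e)\cdot z'(t)\,dt .$$
In the *discrete version*, breakpoints must be integers. In the *continuous version* they are arbitrary, and this version contains the SCLPs of the abstract, with $z'$ as the control. We write $J^*$ for the optimum of the version at hand and put $\operatorname{gap}(z)=J^*-J(z)$.

Put $\varphi_z(t)=\beta_e\cdot z(t)$ on epoch $e$. Integration by parts gives
$$J(z)=B(z)+\int_0^H\varphi_z(t)\,dt, \tag{1}$$
where $B(z)$ is linear in the values $z(T_e)$.

To write WST in this form, we use the usual time shift for UPL networks (see [9]). Assign flow entering $(v,v')$ at time $t$ to the *slot* $\theta=t+o(v)$, identified with the interval $[\theta,\theta+1]$. Its arrival time plus $o(v')$ is also $\theta$, so transit times disappear. The arc is available in the slots $o(v)\le\theta\le T+o(v')$. Hence the numbers $o(v)$ and $T+1+o(v)$ define $q<2n$ epochs, in each of which every arc has a fixed capacity, $u(a)$ or $0$.

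Let $z(\theta)$ be the cumulative flow in the slots before $\theta$, and let $\partial$ denote net inflow at the vertices. Then $x_f(v,t)=b(v)+(\partial z)_v(t+o(v)+1)$. No flow touches $v$ outside the slots $o(v),\dots,T+o(v)$. A net inflow at $v$ in slot $\theta$ is counted $T+1+o(v)-\theta$ times in $Z_f(v)$. For one commodity without arc costs we therefore obtain, up to a constant in the objective,
$$0\le z'\le u_e,\qquad 0\le b+\partial z\le k,\qquad J(z)=\sum_v\int_0^H\big(\alpha(v)-t\,w(v)\big)(\partial z')_v\,dt, \tag{2}$$
where $u_e$ is the capacity vector of epoch $e$ and $\alpha(v)=w(v)(T+\tfrac32+o(v))$.

With several commodities, $z$ has a coordinate for each arc and commodity. Arc costs enter $\gamma_e$. Separate bounds on the final occupancies, as in [2], are imposed by appending an epoch in which all arcs are closed.

### 3.2. Refine-and-thin technique

A *grid* is a finite set $\Theta\subset[0,H]$ containing all $T_e$. A plan *lives on* $\Theta$ if it is linear between consecutive grid points. These intervals are its *phases*. Finding the best plan that lives on $\Theta$ is a linear program $\mathrm{LP}(\Theta)$ in the variables $z(\theta)$, $\theta\in\Theta$.

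Let $z[\Theta]$ be the linear interpolant of a plan $z$ on $\Theta$. It is a plan, because $K_e$ and $P_e$ are convex. Define the *refinement*
$$\Theta^+=\Theta\cup\big(\{\theta\pm2^j:\theta\in\Theta,\ j=0,1,2,\dots\}\cap[0,H]\big).$$
Then $|\Theta^+|\le\kappa|\Theta|$, where $\kappa=2\lfloor\log_2H\rfloor+3$.

> **Algorithm 1** Refine-and-thin algorithm for the discrete version
>
> 1. Set $\Theta=\{T_0,\dots,T_q\}$. If $\mathrm{LP}(\Theta)$ is infeasible, there is no plan.
> 2. Compute optimal solutions $z$ of $\mathrm{LP}(\Theta)$ and $y$ of $\mathrm{LP}(\Theta^+)$. Set $\Delta=J(y)-J(z)$.
> 3. If $\Delta=0$, return $z$.
> 4. Replace $\Theta$ by a grid $\Theta'\subseteq\Theta^+$ of least cardinality with $J(y)-J(y[\Theta'])\le\Delta/3$. Go to step 2.

By (1), the loss in step 4 is a sum over consecutive pairs of points of $\Theta'$. So step 4 is a polynomial dynamic program: for each last point and each number of points, store the least loss.

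**Example 3.1.** Maximize $\int_0^{16}z\,dt$ subject to $0\le z'\le1$ and $z\le11$. The grid $\{0,16\}$ has gap $27.5$. Its refinement $\{0,1,2,4,8,12,14,15,16\}$ has gap $1.5$, and step 4 may choose $\{0,12,16\}$, with gap $5.5$. The next refinement contains $11$ and is thinned to $\{0,11,16\}$. The third round returns the optimum $z(t)=\min(t,11)$.

For the analysis, call a plan *concave* if $\varphi_z$ is concave on each epoch. Every optimal solution of $\mathrm{LP}(\Theta)$ is concave. Otherwise, interpolating across a grid point at which the slope of $\varphi_z$ increases would improve (1).

Fix an integer $R$ of length polynomial in $\sigma$ with $|\beta_e\cdot y|<R$ for all $e$ and $y\in K_e$. For a concave plan $z$ and $\rho\in(-R,R)$, define the *switching time*
$$s_z(e,\rho)=T_{e-1}+\operatorname{length}\{t\in[T_{e-1},T_e]:\varphi_z'(t)>\rho\}.$$
By concavity, it is a point of every grid on which $z$ lives. An integral written without a variable means $\sum_e\int_{-R}^R\cdots\,d\rho$.

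**Lemma 3.1.** *There is a constant $J_0$ such that every concave plan $z$ satisfies*
$$J(z)=J_0+\sum_e\gamma_e\cdot\big(z(T_e)-z(T_{e-1})\big)-\tfrac12\int s_z^2 . \tag{3}$$
*If $s^-\le s\le s^+$ denote the points of a grid $\Theta$ nearest to $s$ on either side, then*
$$J(z)-J(z[\Theta])=\tfrac12\int(s_z-s_z^-)(s_z^+-s_z). \tag{4}$$

*Proof.* On epoch $e$, except at breakpoints,
$$\varphi_z'(t)=-R+\int_{-R}^R\mathbf 1[t<s_z(e,\rho)]\,d\rho .$$
Substituting this in $-\int t\varphi_z'(t)\,dt$ gives (3).

Integrating the same identity shows that $\varphi_z(t)$ is an affine function plus $\int_{-R}^R\min(t,s_z(e,\rho))\,d\rho$. The region between $\min(t,s)$ and its interpolant on $\Theta$ is a triangle of area $\frac12(s-s^-)(s^+-s)$. Since $B(z)=B(z[\Theta])$, (4) follows from (1). □

**Lemma 3.2.** *For concave plans $z,y$ and $0<\eta<1$ there is a concave plan $z_\eta$, possibly with non-integral breakpoints, such that $s_{z_\eta}=(1-\eta)s_z+\eta s_y$ and*
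$$J(z_\eta)=(1-\eta)J(z)+\eta J(y)+\tfrac12\eta(1-\eta)\int(s_z-s_y)^2 .$$

*Proof.* In each epoch, multiply the durations of the phases of $z$ by $1-\eta$ and those of $y$ by $\eta$, keeping their derivatives. Merge the two lists in non-increasing order of the slope of $\varphi$. By concavity, this can be done while preserving the order within each list. Let $z_\eta$ run through the merged list.

Its derivatives lie in $K_e$. Every point of its graph in epoch $e$ has the form
$$(1-\eta)\,(t',z(t'))+\eta\,(t'',y(t''))$$
with $t',t''$ in that epoch, so it lies in $P_e$. At the ends of the epoch, $t'=t''$. Thus $z_\eta$ is a concave plan with $z_\eta(T_e)=(1-\eta)z(T_e)+\eta y(T_e)$. The formula for $s_{z_\eta}$ holds by construction, and (3) gives the value. □

**Lemma 3.3.** *Let $z^*$ be an optimal plan and $z$ a concave plan of the same version. Put $d=|s_z-s_{z^*}|$. Then*
$$\int d^2\le2\operatorname{gap}(z)\quad\text{(continuous version)},\qquad \int(d^2-d)\le2\operatorname{gap}(z)\quad\text{(discrete version)}.$$

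*Proof.* The plan $z^*$ is concave, since it is optimal on its own grid. Apply Lemma 3.2 with weight $1-\eta$ on $z^*$ and $\eta$ on $z$. The resulting plan has value
$$J^*-\eta\operatorname{gap}(z)+\tfrac12\eta(1-\eta)\int d^2 .$$
In the continuous version this is at most $J^*$. Divide by $\eta$ and let $\eta\to0$.

In the discrete version, take $\eta=1/(H+1)$ and interpolate on all integers. The switching times are at distance $\eta d<1$ from the integers $s_{z^*}$. By (4), the loss is $\frac12\int\eta d(1-\eta d)$. The interpolant is admissible and has value
$$J^*-\eta\operatorname{gap}(z)+\tfrac12\eta\int(d^2-d),$$
which is at most $J^*$. □

**Lemma 3.4.** *In the discrete version, let a concave plan $z$ live on an integer grid $\Theta$, and let an optimal plan $z^*$ live on an integer grid $\Theta_*$. Then*
$$J(z^*)-J(z^*[\Theta^+])\le\tfrac14\operatorname{gap}(z),\qquad J(z)-J(z[\Theta_*^+])\le\tfrac14\operatorname{gap}(z).$$

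*Proof.* Let an integer $s\in[0,H]$ be at distance $d$ from some point of $\Theta$, and take its neighbors $s^\pm$ in $\Theta^+$. If $d\le1$, then $s\in\Theta^+$ and $(s-s^-)(s^+-s)=0$. Otherwise choose a power of two $a$ with $a\le d<2a$. Then
$$(s-s^-)(s^+-s)\le(d-a)(2a-d)\le d^2/8, \tag{5}$$
the last inequality being $(3d-4a)^2\ge0$. In both cases the product is at most $(d^2-d)/4$.

Apply this to $s=s_{z^*}(e,\rho)$ and the point $s_z(e,\rho)\in\Theta$. By (4) and Lemma 3.3, the first loss is at most $\frac18\int(d^2-d)\le\frac14\operatorname{gap}(z)$. Exchanging the roles of $s_z$ and $s_{z^*}$ leaves $d$ unchanged and proves the second bound. □

**Theorem 3.1.** *Algorithm 1 stops in step 3 exactly when $z$ is optimal. Otherwise the gap of $z$ is at least halved in the next round. If an optimal plan lives on an integer grid with $N$ phases, then $|\Theta|\le2\kappa(N+1)$ throughout.*

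*Proof.* Let $g=\operatorname{gap}(z)$. The first bound of Lemma 3.4 gives $\operatorname{gap}(y)\le g/4$, so $3g/4\le\Delta\le g$. Hence $\Delta=0$ exactly when $g=0$. After step 4, the gap is at most
$$\operatorname{gap}(y)+\Delta/3=g-2\Delta/3\le g/2 .$$

Let $\Theta_*$ be the grid of the given optimal plan. Apply the second bound of Lemma 3.4 to $y$: interpolating $y$ on $\Theta_*^+$ loses at most $g/16\le\Delta/3$. Replace each point of $\Theta_*^+$ by its two neighbors in $\Theta^+$, and call the resulting grid $\Theta''$. Since $y$ is linear between these neighbors, $y[\Theta'']=y[\Theta''\cup\Theta_*^+]$. By (4), adding grid points does not increase the loss. So $\Theta''$ is a candidate in step 4, and it has at most $2\kappa(N+1)$ points. □

**Theorem 3.2.** *Algorithm 1 solves the discrete version of a separated program in time polynomial in $\sigma$ and in the least number $N$ of phases of an optimal plan. In particular, it computes an optimal fractional flow for the multi-commodity WST problem on a UPL network within this bound.*

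*Proof.* By Theorem 3.1, all grids have polynomially many points, which are integers in $[0,H]$. So each round takes polynomial time. The numbers $J(z)$ and $J^*$ are optimal values of linear programs of size polynomial in $\sigma$ and $N$. Hence a positive gap is at least $2^{-\operatorname{poly}(\sigma,N)}$ [18]. The initial gap is at most $2^{\operatorname{poly}(\sigma)}$, because the sets $K_e$ are bounded. Halving therefore makes the gap zero after polynomially many rounds. □

## 4. Lexicographic shelter time problem on UPL network

We now bound the number of phases for one commodity. The idea is that the total inflow to the vertices of the $\ell$-th smallest weight changes only $n^{O(\ell)}$ times, however many larger weights there are. Under a lexicographic order, each set $S_j$ in turn can be regarded as carrying the smallest positive weights.

Choose an integer $M$ larger than every weight and than $(T+1)\max_vw(v)\sum_vb(v)$. For $j=1,\dots,r$ put
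$$W^j(v)=M^{j-i}w(v)\quad\text{if }v\in S_i\text{ with }i\le j,\qquad W^j(v)=0\quad\text{otherwise}.$$
The feasible flows form an integral polytope, since they are flows in a time-expanded network. At its vertices, each component of the LexST objective is an integer in $[0,M-1]$. Hence the optimal flows for the weights $W^j$ are exactly those that lexicographically maximize the first $j$ components: the two sets are faces with the same vertices.

> **Algorithm 2** LexST algorithm for UPL network
>
> 1. Form the program (2) with the weights $W^r$.
> 2. Run Algorithm 1, and let $\Theta$ be its final grid.
> 3. Construct an integral flow from $\mathrm{LP}(\Theta)$ as in Lemma 4.5.

For the induction we need a slightly more general setting. Let $U$ be a finite set with weights $w(v)$ and capacities $k(v)$. Let $c$ be a submodular function on its subsets with $c(\emptyset)=0$.

Consider vectors $\nu^i,p^i\in\mathbb R^U$ for $i_0\le i\le i_1$, and vectors $x^{i_0-1},\dots,x^{i_1}$ with $0\le x^i\le k$ and $x^i=x^{i-1}+\nu^i$. Some elements with $\nu^i_v=0$ for all $i$ may be declared *idle*. An element is *full at $i$* if $x_v^i=k(v)$, and *empty at $i$* if $x^i_v=0$. A set $X$ is *tight at $i$* if $\nu^i(X)=c(X)$. We call this a *priced sequence* if the following hold.

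**(a)** We have $\nu^i(X)\le c(X)$ for all $X$, and every upper level set of $p^i$ is tight at $i$.

**(b)** For non-idle $v$ and $i_0\le i<i_1$, put $g_v^i=p_v^{i+1}-p_v^i+w(v)$. If $g^i_v>0$, then $v$ is full at $i$. If $g_v^i<0$, then $v$ is empty at $i$.

If $v$ is full at $i$, then $\nu^i_v\ge0\ge\nu_v^{i+1}$. If it is empty at $i$, the reverse inequalities hold. Idle elements satisfy both. Also, if $X$ is tight at $i$ and $Y$ is tight at $i+1$, submodularity gives
$$\nu^i(Y\setminus X)\le c(X\cup Y)-c(X)\le c(Y)-c(X\cap Y)\le\nu^{i+1}(Y\setminus X). \tag{6}$$

**Lemma 4.1.** *On each epoch, an optimal plan for the discrete version of (2) gives a priced sequence with $U=V$. Here $\nu^i$ is the net inflow in slot $i$, and $c(X)$ is the capacity of the arcs entering $X$.*

*Proof.* Let $x^i$ be the occupancies after slot $i$. Take optimal dual multipliers $\lambda^i_v,\mu_v^i\ge0$ for $x^i_v\ge0$ and $x_v^i\le k(v)$, and put
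$$p_v^i=\alpha(v)-(i+\tfrac12)w(v)+\sum_{j\ge i}(\lambda_v^j-\mu_v^j).$$
Then $g^i_v=\mu^i_v-\lambda^i_v$, so complementary slackness gives (b).

The static flow in slot $i$ maximizes $p^i\cdot\nu^i$ subject only to the arc capacities. It therefore saturates every arc leading to a higher price and leaves empty every arc leading to a lower price. This gives (a). □

In the next two lemmas, $w_0$ is the smallest weight of a non-idle element and $C$ is the set of non-idle elements of that weight. Put $y_v^i=p_v^i+iw_0$, so that
$$g_v^i=y_v^{i+1}-y_v^i+(w(v)-w_0).$$

**Lemma 4.2.** *The prices of a priced sequence can be changed so that every $y_v^i$ is non-increasing in $i$.*

*Proof.* We replace $y_v^i$ by $\hat y_v^i=\min_{j\le i}y^j_v$. Fix a number $\lambda$, and put $Y^i=\{v:y^i_v\ge\lambda\}$ and $X^i=\{v:\hat y^i_v\ge\lambda\}$. We claim that $X^i$ is tight at $i$, and that every non-idle element of $Y^i\setminus X^i$ is full at $i-1$ and at $i$.

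This is clear for $i=i_0$. Assume it for $i$, and note that $X^{i+1}=X^i\cap Y^{i+1}$. Let $v\in Y^{i+1}\setminus X^i$ be non-idle. If $v\in Y^i$, it is full at $i$ by induction. Otherwise $y_v^{i+1}>y_v^i$, and it is full at $i$ by (b).

Now apply (6) to $X^i$ and $Y^{i+1}$. Its left end is non-negative and its right end is non-positive, so equality holds throughout. The last equality says that $X^{i+1}$ is tight at $i+1$. Moreover $\nu_v^{i+1}=0$ on $Y^{i+1}\setminus X^i$, so the non-idle elements of this set are still full at $i+1$. This proves the claim, and hence (a) for the new prices.

Let $\hat g$ be the quantity in (b) for the new prices. Suppose $\hat g_v^i>0$. If $\hat y_v=y_v$ at both $i$ and $i+1$, then $v$ is full at $i$ by (b). Otherwise it is full at $i$ by the claim. Suppose instead $\hat g_v^i<0$. Then $\hat y^{i+1}_v<\hat y^i_v$, so $\hat y_v^{i+1}=y_v^{i+1}$. Hence $g_v^i\le\hat g_v^i<0$, and $v$ is empty at $i$. □

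**Lemma 4.3.** *Suppose that every $y_v^i$ is non-increasing, and let $\Lambda=\{y_v^{i_0},y_v^{i_1}:v\in C\}$. If $v\in C$ and $y_v^i\notin\Lambda$, then $\nu_v^i=0$.*

*Proof.* Fix $\lambda\notin\Lambda$ and let $E^i=\{v\in C:y_v^i=\lambda\}$. Apply (6) to $X=\{v:y^i_v>\lambda\}$ and $Y=\{v:y_v^{i+1}\ge\lambda\}$. By monotonicity,
$$F:=Y\setminus X=\{v:y_v^i=y_v^{i+1}=\lambda\}.$$
By (b), the elements of $F\setminus C$ are idle or full at $i$. The elements of $E^i\setminus F$ and of $E^{i+1}\setminus F$ have $y_v^{i+1}<y_v^i$, so they are empty at $i$. Therefore
$$\nu^i(E^i)\le\nu^i(F\cap C)\le\nu^i(F)\le\nu^{i+1}(F)\le\nu^{i+1}(F\cap C)\le\nu^{i+1}(E^{i+1}).$$
Since $E^{i_0}=E^{i_1}=\emptyset$, it follows that $\nu^i(E^i)=0$ for all $i$.

We show by induction that the elements of $E^i$ are empty at $i-1$ and at $i$. Each is empty at $i-1$, either by induction or because its value $y_v$ has just dropped to $\lambda$. So the numbers $\nu_v^i$, $v\in E^i$, are non-negative and sum to zero. Hence they all vanish. □

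**Lemma 4.4.** *Suppose that the non-idle elements of a priced sequence have at most $\ell\ge1$ distinct weights not exceeding $\omega$. Put*
$$\psi^i=\sum_{v:\,w(v)\le\omega}w(v)\nu_v^i .$$
*Then $\psi^i\ne\psi^{i+1}$ for at most $(14|U|^2)^\ell$ indices $i$.*

*Proof.* Write $n=|U|$ and use induction on $\ell$. If no non-idle element has weight at most $\omega$, then $\psi=0$. Otherwise apply Lemmas 4.2 and 4.3.

The set $\Lambda$ divides the real line into at most $4n+1$ *cells*: its points and the open intervals of its complement. Each $y_v$ is monotone, so it changes cell at most $4n$ times. The indices thus split into at most $4n^2+1$ *runs*, during which no element changes cell.

Fix a run and a cell. Let $U'$ be the set of elements in the cell and $X$ the set of elements above it. Both $X$ and $X\cup U'$ are tight throughout the run. So the restriction to $U'$ and to the run is a priced sequence for the function $c'(S)=c(X\cup S)-c(X)$.

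If the cell is a point, (b) shows that the non-idle elements of $U'\setminus C$ are full at every index of the run except possibly the last. Their net inflows thus vanish except at the first and last index. At all other indices, $U'$ contributes the constant $w_0c'(U')$ to $\psi$.

If the cell is open, Lemma 4.3 lets us declare $C\cap U'$ idle. The contribution of $U'$ is then zero if $\ell=1$. If $\ell\ge2$, it changes at most $(14|U'|^2)^{\ell-1}$ times by induction.

The steps between runs, together with the first and last step inside each run, number at most $4n^2+2(4n^2+1)\le14n^2$. This settles $\ell=1$. For $\ell\ge2$, the sets $U'$ of a run are disjoint, so the total is at most
$$14n^2+5n^2(14n^2)^{\ell-1}\le(14n^2)^\ell .\qquad\square$$

**Lemma 4.5.** *For the program (2) with integral capacities and supplies and an integer grid $\Theta$, an integral flow at least as good as the optimum of $\mathrm{LP}(\Theta)$ can be found in time polynomial in $\sigma$ and $|\Theta|$. It has at most $(m+n+1)|\Theta|$ phases.*

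*Proof.* In terms of the total flow on each arc in each phase, $\mathrm{LP}(\Theta)$ is a minimum cost flow problem with integral capacities. Take an integral optimum. Consider a phase of length $\ell$ with total flow $F$.

Let $Q$ be the polytope of static flows in which every arc value and every net inflow lies between the floor and the ceiling of its value in $F/\ell$. By total unimodularity, $Q$ contains an integral point $f$. If $F/\ell$ is integral, use it for all $\ell$ slots.

Otherwise, consider each of these $m+n$ quantities that is fractional in $F/\ell$, and let $h\in\{1,\dots,\ell-1\}$ be its total modulo $\ell$. Assign to it the number $h$ if $f$ rounds it up, and $\ell-h$ if $f$ rounds it down. Use $f$ for $\mu$ slots, where $\mu$ is the least assigned number. The remaining average $(F-\mu f)/(\ell-\mu)$ lies in $Q$ and has fewer fractional quantities. Repeating this, we obtain at most $m+n+1$ integral static flows, all in $Q$.

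At each vertex their net inflows have weakly the same sign. So occupancies are monotone during the phase, and every order of these flows is feasible. Order them by non-increasing weighted inflow. Then $\varphi$ is concave on the phase and has the same end values as before, so (1) does not decrease. □

**Theorem 4.1.** *The LexST problem on a UPL network has an optimal fractional flow with at most $2n\big(1+r(14n^2)^{L+1}\big)$ phases. For $L=1$ this is $O(rn^5)$.*

*Proof.* An optimal flow is optimal for each of the weight vectors $W^1,\dots,W^r$. In $W^j$, the only weights below $M$ are $0$ and the weights of $S_j$. Apply Lemmas 4.1 and 4.4 with $\omega=M-1$ and $\ell=L+1$. They show that $\sum_{v\in S_j}w(v)\nu_v^i$ changes at most $(14n^2)^{L+1}$ times in each epoch.

Let $\Theta$ consist of the ends of the epochs and of all these changes, for $j=1,\dots,r$. For the weights $W^r$, the function $\varphi$ is linear between consecutive points of $\Theta$. By (1), interpolating on $\Theta$ preserves the value. □

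**Theorem 4.2.** *Algorithm 2 computes an integral optimal LexST flow on a UPL network in time polynomial in the input length and $n^L$. In particular, it runs in polynomial time for every priority order, with or without ties. For a strict order it returns a LexEAF whenever one exists.*

*Proof.* The weights $W^r$ have polynomial length. Combine Theorem 4.1 with Theorems 3.1 and 3.2 and Lemma 4.5. The last assertion was shown in Section 2. □

## 5. Continuous time problem

We turn to the continuous version of a separated program and assume that it has an optimal plan. Such a plan is also optimal among Lipschitz trajectories, since the values of their interpolants converge by (1).

For SCLP in standard form, the assumption is a theorem of Pullan [16]. With constant matrices, piecewise linear costs, continuous piecewise linear cumulative supplies, piecewise constant control bounds and a nonempty bounded feasible region, some optimal control is piecewise constant.

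For $\delta=2^{-h}$, let *Algorithm 1($\delta$)* be Algorithm 1 with two changes. The refinement uses the offsets $\pm2^j\delta$, and step 3 stops when $\Delta<\epsilon$, where $\epsilon=2qR\delta^2$.

> **Algorithm 3** Exact algorithm for the continuous version
>
> For $h=4,8,16,\dots$:
>
> 1. Run Algorithm 1($2^{-h}$), and let $\Theta$ be its final grid.
> 2. Replace each point of $\Theta$ by a nearest fraction with denominator at most $2^{h/4}$, using continued fractions [18].
> 3. Solve the linear program on the new grid. Return its solution if it passes the test of Lemma 5.3.

**Lemma 5.1.** *If an optimal plan has $N$ phases, then Algorithm 1($2^{-h}$) returns a concave plan with gap below $2\epsilon$, in time polynomial in $\sigma$, $N$ and $h$.*

*Proof.* For a real point at distance $d\ge\delta$ from a grid point, (5) holds with $a$ of the form $2^j\delta$. For $d<\delta$, the product in (5) is at most $\delta^2/4$. By (4) and Lemma 3.3, both losses in Lemma 3.4 are therefore at most $(\operatorname{gap}(z)+\epsilon)/8$.

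Let $g=\operatorname{gap}(z)$. Then $g-\Delta=\operatorname{gap}(y)\le(g+\epsilon)/8$. If the algorithm stops, this gives $g<9\epsilon/7$.

Otherwise $g\ge\Delta\ge\epsilon$, so $\operatorname{gap}(y)\le g/4\le\Delta/3$, and the gap is halved as before. Interpolating $y$ on the refinement of the optimal grid loses at most $(\Delta/3+\epsilon)/8\le\Delta/3$. So the size bound of Theorem 3.1 holds, with $\kappa=2\lfloor\log_2(H/\delta)\rfloor+3$. All computed grid points are multiples of $\delta$, and there are at most $\operatorname{poly}(\sigma)+2h$ rounds. □

The next two lemmas are versions of familiar facts. Optimal rates come from bases [20], breakpoints solve a quadratic program [12], and optimality can be tested by a linear program [15]. We prove them in the form needed here.

**Lemma 5.2.** *Let $z^*$ be an optimal plan with the least number $N$ of phases. At every breakpoint inside an epoch, the slope of $\varphi_{z^*}$ drops by at least $2^{-\operatorname{poly}(\sigma)}$. All breakpoints are rationals of length polynomial in $\sigma$ and $N$.*

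*Proof.* The slope drops strictly at such a breakpoint, since otherwise the breakpoint could be deleted without loss.

Consider a phase in epoch $e$ with derivative $y$. Let $K'$ consist of those $y'\in K_e$ for which the direction $(1,y')$ preserves every inequality of $P_e$ that is tight throughout the phase. All other inequalities are strict in the interior of the phase. Let $F$ be the smallest face of $K'$ containing $y$.

If $\beta_e$ were not constant on $F$, we could choose $y\pm\xi\in F$ with $\beta_e\cdot\xi>0$. Using $y+\xi$ and then $y-\xi$ for two equal short intervals in the middle of the phase would be feasible and would increase (1). So the slope $\beta_e\cdot y$ is the value of $\beta_e$ at a vertex of $K'$. It has length polynomial in $\sigma$, which proves the first assertion.

Now fix these slopes $\rho_1,\dots,\rho_N$. Treat as variables the breakpoints $\theta_i$ inside the epochs and the values $z_i=z(\theta_i)$ at all breakpoints. The conditions
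$$\theta_{i-1}\le\theta_i,\qquad z_i-z_{i-1}\in(\theta_i-\theta_{i-1})K_e,\qquad\beta_e\cdot(z_i-z_{i-1})=\rho_i(\theta_i-\theta_{i-1}),$$
together with $z_0=0$ and membership of the points $(\theta_i,z_i)$ in the relevant $P_e$, are linear. Each solution is a plan, because a phase of length zero has $z_i=z_{i-1}$ by boundedness of $K_e$.

By (3), the objective is an affine function minus $\frac12\sum_i(\rho_i-\rho_{i+1})\theta_i^2$, summed over the variable breakpoints. It is concave, and strictly concave in the $\theta_i$. So all optimal solutions have the breakpoints of $z^*$. A solvable rational convex quadratic program has an optimal solution of polynomial length [11], which proves the second assertion. □

**Lemma 5.3.** *Optimality of a rational concave plan $z$ can be tested in time polynomial in $\sigma$ and the length of $z$.*

*Proof.* Let phase $i$ of $z$ be $[\theta_{i-1},\theta_i]$, with length $\ell_i$, midpoint $\mu_i$ and slope $\varphi_z'=\rho_i$. Take a plan $y$ and non-decreasing times $t_i$, each in the epoch of phase $i$. Put
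$$\Phi(y,t)=B(y)+\sum_i\ell_i\big(\varphi_y(t_i)+\rho_i(\mu_i-t_i)\big),$$
where $\varphi_y(t_i)$ is evaluated in that epoch. Maximizing $\Phi$ is a linear program in the variables $t_i$, $y(t_i)$ and $y(T_e)$, with the conditions on $K_e$ and $P_e$ written as in the previous proof. We claim that $z$ is optimal if and only if $\max\Phi\le J(z)$.

Let $y$ be optimal and $t_i=s_y(e,\rho_i)$. By concavity, $\varphi_y(t)\le\varphi_y(t_i)+\rho_i(t-t_i)$ on the epoch. Integrating over phase $i$ and summing gives $J^*\le\Phi(y,t)$. So the condition is sufficient.

Conversely, take any $(y,t)$. Scale the durations of $z$ by $1-\eta$ and those of $y$ by $\eta$, and insert phase $i$ of $z$ into $y$ at its point $t_i$. As in Lemma 3.2, this gives a plan $z_\eta$.

Consider one epoch, number its phases $1,\dots,j$, and put $t_0=\theta_0$ and $t_{j+1}=\theta_j$. Integrating over the epoch,
$$\int\varphi_{z_\eta}dt=(1-2\eta)\int\varphi_z\,dt+\eta\sum_{i=1}^j\ell_i\varphi_y(t_i)+\eta\sum_{i=0}^j\varphi_z(\theta_i)(t_{i+1}-t_i)+O(\eta^2).$$
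Summation by parts shows that the last sum equals $\int\varphi_z\,dt+\sum_i\ell_i\rho_i(\mu_i-t_i)$. Hence
$$J(z_\eta)=J(z)+\eta\big(\Phi(y,t)-J(z)\big)+O(\eta^2),$$
and the condition is necessary. □

**Theorem 5.1.** *If the continuous version of a separated program has an optimal plan with $N$ phases, then Algorithm 3 returns an exactly optimal rational plan in time polynomial in $\sigma$ and $N$.*

*Proof.* By Lemmas 5.1 and 5.3, each stage takes time polynomial in $\sigma$, $N$ and $h$, and only an optimal plan is returned.

Let $z^*$ be as in Lemma 5.2, and let $\theta$ be one of its breakpoints inside an epoch. Then $s_{z^*}=\theta$ on an interval of values $\rho$ of length at least $2^{-\operatorname{poly}(\sigma)}$. For the plan $z$ of step 1, Lemma 3.3 gives $\int(s_z-s_{z^*})^2\le4\epsilon$. So some point of $\Theta$ lies within $2^{-h+\operatorname{poly}(\sigma)}$ of $\theta$.

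Once $h$ exceeds a polynomial in $\sigma$ and $N$, the denominator of $\theta$ is at most $2^{h/4}$ and this distance is below $2^{-h/2-1}$. Distinct fractions with such denominators differ by at least $2^{-h/2}$, so step 2 produces $\theta$. The new grid then contains all breakpoints of $z^*$, and step 3 finds an optimal plan. □

In the continuous time WST problem, $f(a,t)$ is a rate and sums over time become integrals. The reduction of Section 3.1 applies, with $T$ in place of both $T+1$ and $T+\frac32$. So Theorem 5.1 covers this problem for any number of commodities.

**Theorem 5.2.** *Consider the continuous time WST problem on a UPL network with one commodity, no arc costs and at most $L$ distinct weights. It has an optimal flow with at most $N_0=2n\big(1+(14n^2)^L\big)$ phases, and it can be solved exactly in time polynomial in the input length and $n^L$.*

*Proof.* Restrict the breakpoints to multiples of $1/j$. After rescaling time, this is a discrete program of the form (2). By Lemmas 4.1 and 4.4 and interpolation, it has an optimal plan $z_j$ with at most $N_0$ phases.

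The breakpoints and derivatives of these plans range over compact sets. So a subsequence converges, as $j\to\infty$, to a plan with at most $N_0$ phases. Every plan is approximated in value by its interpolants on these grids, so the limit is optimal. Now apply Theorem 5.1. □

For zero transit times, weights are negated holding costs. Theorem 5.2 thus gives optimal solutions of polynomial size, and a polynomial algorithm, for finite-horizon single-commodity fluid networks without arc costs and with any fixed number of distinct holding costs.

## 6. Conclusions

For the separated programs considered here, the breakpoints of an optimal plan can be found in time polynomial in their number and the input length. This solves weighted multi-commodity evacuation with vertex capacities on UPL networks in output-polynomial time. For one commodity without arc costs, the number of breakpoints is itself polynomial under lexicographic priorities in discrete time, and under a fixed number of weights in either time model.

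The running times are not strongly polynomial, and we have not tried to optimize the exponents. The lexicographic result uses integrality and does not cover several commodities or continuous time. It would also be of interest to extend the method to networks whose path lengths are only nearly uniform.
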